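# One estimator for all fractions of contamination: minimax bias among monotone scales of residual differences in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider linear regression with normal carriers and normal errors of unknown variance, and the estimators that minimize a monotone, scale equivariant functional of the absolute pairwise differences of residuals. For a given fraction $\epsilon$ of contamination, the smallest maxbias in this class is attained by minimizing a quantile. The order of that quantile depends on $\epsilon$, which is unknown in practice. We construct a single estimator in the class that has the smallest maxbias for all $0<\epsilon<1/2$ simultaneously. At the normal model it is asymptotically normal, with efficiency $3\sqrt3/8\approx 65\%$. Applied to the absolute residuals, the same construction attains the minimax bound of Yohai and Zamar for all $\epsilon$. If minimaxity is required only for $\epsilon\ge\epsilon_0$, with $\epsilon_0>0$ arbitrary, it can be combined with full efficiency.

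*AMS subject classification:* 62F35.

KEY WORDS AND PHRASES: Robust regression, maxbias curve, minimax bias, pairwise differences, supermodularity.

## 1 Introduction

Suppose that $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$, $1\le i\le n$, are independent and nominally follow the model
$$y_i=\theta_0'\mathbf x_i+u_i ,$$
where $u_i\sim N(0,\sigma^2)$ is independent of $\mathbf x_i\sim N(0,\Sigma)$, and $\sigma$ and $\Sigma$ are unknown. Write $r_i(\theta)=y_i-\theta'\mathbf x_i$. If $H_0$ is the nominal distribution, the true one is only known to belong to
$$V_\epsilon=\{(1-\epsilon)H_0+\epsilon\tilde H:\ \tilde H\text{ arbitrary}\}.$$
The maxbias curve of a functional $\mathbf T$ is the supremum over $V_\epsilon$ of $\sigma^{-1}\|\Sigma^{1/2}(\mathbf T(H)-\theta_0)\|$, as a function of $\epsilon$. All our estimators are equivariant, so we take $\theta_0=0$, $\sigma=1$ and $\Sigma=I$.

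In the location problem, the median minimizes the maxbias whatever the value of $\epsilon$ (Huber, 1964). The known minimax results for regression estimators that minimize a scale lack this feature. Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) proved that the best scale of the absolute residuals is a quantile. Berrendero and Romo (1998) proved the same for the absolute pairwise differences of residuals. In both cases the order of the quantile changes with $\epsilon$.

The usual response is to accept a compromise, such as the least median of squares (LMS) of Rousseeuw (1984) or the least quartile of differences (LQD) of Croux, Rousseeuw and Hössjer (1994). Berrendero and Romo (1998) found numerically that the LQD is close to their bound for $\epsilon$ between $0.05$ and $0.20$. The closest later result that we know of is due to Berrendero, Mendes and Tyler (2007). They compared whole curves and showed, at the normal model, how a given S-estimator can be dominated by a constrained M-estimator.

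We ask whether a compromise is needed at all. Is the lower envelope of the maxbias curves in the class itself the maxbias curve of an estimator? We show that it is, both for residuals and for their differences. For differences, the optimal estimator is also asymptotically normal, with an efficiency of 65%, against 67% for the LQD.

All our results concern the normal central model, and optimality is always within the class defined in Section 2. Estimators of other types, such as the projection estimators of Maronna and Yohai (1993), can have smaller bias.

Section 2 defines the class and recalls its minimax bound. Section 3 presents the new estimator and the main theorem. Efficiency is studied in Section 4. The proofs are collected in the appendix.

## 2 Estimators based on monotone scales

We treat residuals ($k=1$) and differences ($k=2$) together. For independent observations from $H$, let $F_{H,\theta}$ be the distribution function of $|r_1(\theta)|$ if $k=1$, and of $|r_1(\theta)-r_2(\theta)|/\sqrt2$ if $k=2$. Put
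$$G(z)=2\Phi(z)-1,\qquad g=G',\qquad R(z)=\frac{G(z)}{zg(z)},\qquad \sigma_\theta=(1+\|\theta\|^2)^{1/2}.$$

Let $S$ map the distributions on $[0,\infty)$ to $[0,\infty]$. We call $S$ a *monotone scale* if it satisfies the following.

**Assumption 1** *(a) If $F\le\tilde F$, then $S(F)\ge S(\tilde F)$.*

*(b) $S(F(\cdot/s))=sS(F)$ for every $s>0$, and $0<S(G)<\infty$.*

The associated estimator is $\mathbf T_S(H)=\arg\min_\theta S(F_{H,\theta})$. To cover minima that are not unique or not attained, we define its maxbias $B_S(\epsilon)$ as the supremum of $\limsup\|\theta_j\|$ over all $H\in V_\epsilon$ and all minimizing sequences $\theta_j$.

Under the usual conditions on their score functions, S-, R- and $\tau$-estimators and their generalized versions are of this form. Part (a) is the monotonicity condition of Berrendero and Romo (1998). We add equivariance and omit their strict condition of $\eta$-monotonicity, which we neither use nor claim. Proposition 1 shows that the minimax bound stays the same.

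Define $U_\epsilon=(1-\epsilon)^kG$ and
$$L_\epsilon(z)=\begin{cases}(1-\epsilon)G(z)+\epsilon,&k=1,\\ (1-\epsilon)^2G(z)+2\epsilon(1-\epsilon)G(\sqrt2z)+\epsilon^2,&k=2.\end{cases}$$
These correspond to outliers that are infinitely dispersed and to outliers that are fitted exactly. By the unimodality of the normal density,
$$U_\epsilon(z)\le F_{H,\theta}(\sigma_\theta z)\le L_\epsilon(z),\qquad H\in V_\epsilon .\tag{1}$$
For $0<\epsilon<1/2$, let
$$s_\epsilon=\max\{s:\ L_\epsilon(z/s)\ge U_\epsilon(z)\text{ for all }z>0\},\qquad B^*(\epsilon)=(s_\epsilon^2-1)^{1/2}.$$
By Lemma 1 in the appendix, $L_\epsilon(\cdot/s_\epsilon)$ and $U_\epsilon$ touch at exactly one point $z_\epsilon$. Put $\alpha_\epsilon=U_\epsilon(z_\epsilon)$.

**Proposition 1** *Let $S$ be a monotone scale and $0<\epsilon<1/2$. Put $S^+(\epsilon)=\sup\{S(F):F\ge U_\epsilon\}$ and $S^-(\epsilon)=S(L_\epsilon)$. Then*
$$[1+B_S^2(\epsilon)]^{1/2}=S^+(\epsilon)/S^-(\epsilon).$$
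*Hence $B_S(\epsilon)\ge B^*(\epsilon)$, with equality when $S$ is the $\alpha_\epsilon$-quantile.*

Apart from the regularity conditions, this is the normal case of results of Yohai and Zamar (1993), Berrendero and Romo (1998) and Berrendero and Zamar (2001).

## 3 An estimator that is minimax for every fraction of contamination

The inequality $F(s\,\cdot)\ge U_\eta$ says that $F$ is at least as concentrated as normal errors of scale $s$ with a fraction $\eta$ of remote outliers. If the scale were known, we could minimize the least such $\eta$, in the spirit of minimum distance estimation (Donoho and Liu, 1988). Since it is unknown, a smaller $s$ can be traded for a larger $\eta$, and we must find the right rate of exchange. It is given by
$$A(\eta)=\int_0^\eta\frac{kR(z_t)}{1-t}\,dt,\qquad 0\le\eta<1/2 .\tag{2}$$
We also need a small cutoff near the origin. Let
$$C(\eta)=A(\eta)+k\log(1-\eta),\qquad \gamma(\eta)=\min\{1,C(\eta)\},\qquad \zeta(\eta)=\gamma(\eta)^3/100 .$$
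Since $R>1$, the function $C$ increases strictly from $C(0)=0$.

Call $(\eta,s)\in[0,1/2)\times(0,\infty)$ *feasible* for $F$ if
$$F(sz)\ge(1-\eta)^kG(z)\quad\text{for all }z>\zeta(\eta),$$
and define
$$J(F)=\inf\{s\,e^{A(\eta)}:\ (\eta,s)\text{ is feasible for }F\}.\tag{3}$$
In terms of quantiles,
$$J(F)=\inf_{0\le\eta<1/2}\ e^{A(\eta)}\sup_{z>\zeta(\eta)}\frac{F^{-1}[(1-\eta)^kG(z)]}{z}.$$
The cutoff serves only to make $J$ continuous. Minimizing $\log s$ plus a penalty is also the principle of the constrained M-estimators of Mendes and Tyler (1996), whose penalty is an average loss.

**Theorem 1** *Let $k=1$ or $2$, and let the central model be normal.*

*(a) $J$ is a monotone scale, $J(G)=1$, and*
$$B_J(\epsilon)=B^*(\epsilon)\qquad\text{for every }0<\epsilon<1/2 .$$
*Thus $B_J(\epsilon)\le B_S(\epsilon)$ for every monotone scale $S$ and every such $\epsilon$.*

*(b) Let $H_n\to H$ weakly, where $H\in V_\epsilon$ and $\epsilon<1/2$. For large $n$, $J(F_{H_n,\theta})$ has a minimizer. Any sequence of minimizers is bounded, and its limit points minimize $J(F_{H,\theta})$.*

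Part (b) applies to empirical distributions. For a sample from any $H\in V_\epsilon$, the estimator therefore satisfies $\limsup\|\hat\theta_n\|\le B^*(\epsilon)$ almost surely, although its definition does not involve $\epsilon$.

The difficulty in part (a) is that different fractions of contamination interact. Monotonicity links the largest value of a scale under a fraction $\eta$ with its smallest value under any other fraction $\epsilon$. All these constraints must be compatible with optimality at $\eta=\epsilon$. Formula (2) makes them compatible to first order near $\eta=\epsilon$, and a supermodularity property of the normal model extends this to all pairs.

For moderate $\epsilon$ the gain over the LQD is small. At $\epsilon=0.20$, the tables of Berrendero and Romo (1998) give $1.83$ for the LQD and $1.78$ for $B^*$. The gain is larger near the breakdown point.

**Proposition 2** *Let $Q$ be the $2^{-k}$-quantile, so that $\mathbf T_Q$ is the LMS or the LQD. Then $B_Q(\epsilon)/B_J(\epsilon)\to2$ as $\epsilon\to1/2$.*

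The function $A$ is the only possible rate of exchange.

**Theorem 2** *A monotone scale with $S(G)=1$ satisfies $B_S=B^*$ on $(0,1/2)$ if and only if*
$$S^+(\epsilon)=e^{A(\epsilon)}\quad\text{and}\quad S^-(\epsilon)=e^{A(\epsilon)}/s_\epsilon\qquad\text{for all }0<\epsilon<1/2 .$$

## 4 Efficiency at the normal model

Let $H_n$ be the empirical distribution. For $k=2$, $F_{H_n,\theta}$ is based on all $n^2$ ordered pairs, including the $n$ zero differences with $i=j$. Although (3) involves two nested extrema, the estimator has a simple limit.

**Theorem 3** *Let $k=2$, let the sample come from $H_0$, and let $\hat\theta_n$ minimize $J(F_{H_n,\theta})$. Then*
$$\sqrt n\,\hat\theta_n=\frac{2\sqrt2}{\sqrt n}\sum_{i=1}^n u_ie^{-u_i^2/2}\mathbf x_i+o_P(1)\ \xrightarrow{\ d\ }\ N\Big(0,\frac{8}{3\sqrt3}I\Big).$$

The proof uses the smoothing produced by averaging over pairs. We claim no analogue for $k=1$.

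The Gaussian weight in Theorem 3 is not an accident of our construction. Every differentiable scale of differences that is minimax for all $\epsilon$ has the same influence function, in the following sense.

**Corollary 1** *Let $k=2$, and let $S$ be a monotone scale with $S(G)=1$ and $B_S=B^*$ on $(0,1/2)$. Let $h$ be bounded with $\int h\,d\Phi=0$. Let $F_t$ be the distribution of $|Z_1-Z_2|/\sqrt2$, where $Z_1,Z_2$ are independent with distribution $(1+th)\,d\Phi$. If $S(F_t)$ is differentiable at $t=0$, its derivative is*
$$\int\big(2-2\sqrt2\,e^{-z^2/2}\big)h(z)\,d\Phi(z).$$

This restriction comes entirely from arbitrarily small fractions of contamination.

**Theorem 4** *Let $k=1$ or $2$ and $0<\epsilon_0<1/2$. There is a monotone scale $S$ with the following properties.*

*(a) $B_S(\epsilon)=B^*(\epsilon)$ for $\epsilon_0\le\epsilon<1/2$, and $B_S(\epsilon)\le B^*(\epsilon_0)$ for $\epsilon<\epsilon_0$.*

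*(b) For samples from $H_0$, with probability tending to one, $\mathbf T_S(H_n)$ is the least squares estimator (fitted with an intercept if $k=2$).*

Full efficiency is known to be compatible with the maximal breakdown point; see, for example, Gervini and Yohai (2002). Theorem 4 shows that it is also compatible with exact minimaxity in the class on all of $[\epsilon_0,1/2)$.

## Appendix. Proofs

Throughout, $\kappa=\epsilon/(1-\epsilon)$ and $b(\epsilon)=e^{A(\epsilon)}/s_\epsilon$. We begin with the point of contact.

**Lemma 1** *(a) For $0<\epsilon<1/2$ we have $1<s_\epsilon<\infty$, the point $z_\epsilon$ exists and is unique, and both are continuous in $\epsilon$.*

*(b) $A(\eta)\to\infty$ as $\eta\to1/2$.*

*(c) As $\epsilon\to0$, $s_\epsilon\to1$. Moreover $z_\epsilon\to1$ if $k=1$, and $z_\epsilon^3\sim3\sqrt\pi\,\epsilon/4$ if $k=2$. In particular (2) is finite, and for $k=2$, $C'(\eta)$ is asymptotic to a positive multiple of $\eta^{2/3}$.*

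**Proof:** (a) The function $\Delta=L_\epsilon(z/s)-U_\epsilon(z)$ is jointly continuous for $z\in[0,\infty]$. It is positive at $z=0$, at $z=\infty$, and whenever $s\le1$. It decreases strictly in $s$ for $0<z<\infty$. For large $s$ it takes negative values, because $\epsilon^k<(1-\epsilon)^k$. So $\min_z\Delta$ changes sign at a unique value $s=s_\epsilon>1$.

The derivative $\partial_z\Delta$ has the sign of
$$e^{(1-s^{-2})z^2/2}+2\sqrt2(k-1)\kappa\, e^{(1-2s^{-2})z^2/2}-s.\tag{4}$$
This is strictly convex in $z^2$, so it has at most two positive zeros. Two points of contact would give three, by Rolle's theorem. Continuity follows from uniqueness and compactness.

(b) Write $s=s_\epsilon$, $z=z_\epsilon$, $w=z/s$, and $G_3(x)=G(x)-xg(x)=\int_0^xt^2g(t)\,dt$. The equation $\Delta-z\partial_z\Delta=0$ reads
$$G_3(z)=G_3(w)+2(k-1)\kappa\,G_3(\sqrt2w)+\kappa^k.\tag{5}$$
Hence $1-1/R(z)=G_3(z)/G(z)\ge\kappa^k$. So $R(z_\epsilon)\ge(1-\kappa^k)^{-1}$, which is not integrable at $1/2$.

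(c) The inequality $L_\epsilon(1/s)\ge U_\epsilon(1)$ gives $s\to1$. For $k=1$, (4) gives $z^2=2\log s/(1-s^{-2})\to1$.

For $k=2$ we have, for all $x>0$,
$$G(x)-G(x/s)\le2\kappa G(\sqrt2x/s)+\kappa^2,$$
with equality at $x=z$. Letting $\epsilon\to0$ and then $x\to0$ gives $\limsup(s-1)/\kappa\le2\sqrt2$. By Jensen's inequality,
$$G(\sqrt2w)=wg(w)\int_0^{\sqrt2}e^{(1-t^2)w^2/2}dt\ge\sqrt2\,wg(w)e^{w^2/6}.$$
Since $G(z)-G(w)\le(s-1)wg(w)$, the equality at $z$ yields $s-1\ge2\sqrt2\kappa e^{w^2/6}$. Therefore $w\to0$ and $s-1\sim2\sqrt2\epsilon$. Now (5) gives $(2\sqrt2-4\sqrt2/3)\,\epsilon\,g(0)z^3\sim\epsilon^2$, as claimed. The last assertion follows from $R(z)-1\sim z^2/3$. ∎

**Proof of Proposition 1:** By (1), $S(F_{H,\theta})\ge\sigma_\theta S^-(\epsilon)$ and $S(F_{H,0})\le S^+(\epsilon)$. This gives the upper bound on $B_S$.

For the lower bound, take $F\ge U_\epsilon$, $0<\delta<1$ and $\theta_1\ne0$ with $(1+\delta)\sigma_{\theta_1}S^-(\epsilon)<S(F)$. Place the outliers at $\mathbf x=\sqrt2\,W\theta_1/(\delta\|\theta_1\|^2)$, $y=\theta_1'\mathbf x$, where $W$ has a symmetric unimodal density. Then $S(F_{H,\theta_1})=\sigma_{\theta_1}S^-(\epsilon)$.

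If $\|\theta\|\le(1-\delta)\|\theta_1\|$, the residual of an outlier is $W$ times a constant not less than $\sqrt2$. With $m=1-(1-\epsilon)^k$, it follows that
$$F_{H,\theta}(u)\le U_\epsilon(u)+m\,P(|W|\le u).$$
The function $N(u)=[F((1+\delta)u)-U_\epsilon(u)]/m$ tends to one, and on bounded intervals it is at least a positive multiple of $u$. Choose $0<t_1<t_2<\cdots\to\infty$ with $N\ge1-2^{-j-1}$ on $[t_j,\infty)$. Let $W$ be uniform on $[-Mt_j,Mt_j]$ with probability $2^{-j}$, where $M\ge2$.

Then $P(|W|\le u)$ is at most $1-2^{-j-1}$ on $[t_j,t_{j+1})$, and at most $u/(Mt_1)$ on $[0,t_1)$. For large $M$ it is thus at most $N(u)$ everywhere. Hence
$$S(F_{H,\theta})\ge S(F)/(1+\delta)>S(F_{H,\theta_1})\qquad\text{for }\|\theta\|\le(1-\delta)\|\theta_1\|.$$
So $B_S(\epsilon)\ge(1-\delta)\|\theta_1\|$, and the formula follows.

Finally, $L_\epsilon(\cdot/s_\epsilon)\ge U_\epsilon$ implies $S^+\ge s_\epsilon S^-$. For the $\alpha_\epsilon$-quantile, $S^+=z_\epsilon$ and $S^-=z_\epsilon/s_\epsilon$. ∎

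Three more lemmas lead to Theorem 1. The first says that, in relative terms, remote outliers affect the upper quantiles most, whereas fitted outliers affect the lower quantiles most.

**Lemma 2** *For $0<\epsilon<1/2$, the ratio $-\partial_\epsilon U_\epsilon(z)/[zU_\epsilon'(z)]=kR(z)/(1-\epsilon)$ increases in $z$, and $\partial_\epsilon L_\epsilon(z)/[zL_\epsilon'(z)]$ decreases in $z$.*

**Proof:** The first claim follows from $R(z)=\int_0^1e^{(1-t^2)z^2/2}dt$. Put $x=z^2/2$. For $k=1$, the second ratio is $(1-\epsilon)^{-1}\int_1^\infty e^{-(t^2-1)x}dt$, which decreases.

For $k=2$,
$$\partial_\epsilon L_\epsilon(z)=2(1-\epsilon)[G(\sqrt2z)-G(z)]+2\epsilon[1-G(\sqrt2z)].$$
Let $a=2\sqrt2\kappa e^{-x}$, and let $\mu(v)$ equal $1$ on $(0,1)$ and $\kappa$ on $(1,\infty)$. The substitution $v=t^2-1$ shows that the ratio equals
$$\frac1{(1-\epsilon)(1+a)}\int_0^\infty \mu(v)(1+v)^{-1/2}e^{-vx}dv .$$
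Its derivative in $x$ is a negative multiple of
$$\int_0^\infty \mu(v)\,[v-a(1-v)]\,(1+v)^{-1/2}e^{-vx}dv.$$
The bracket changes sign once, from negative to positive, and $(1+v)^{-1/2}e^{v/2}$ is positive and increasing. So it suffices to prove positivity with $(1+v)^{-1/2}$ replaced by $e^{-v/2}$. With $y=x+1/2$, the resulting integral is at least
$$\kappa\int_0^\infty ve^{-vy}dv-a\int_0^1(1-v)e^{-vy}dv=\frac\kappa{y^2}\Big[1-2\sqrt{2e}\;e^{-y}(y-1+e^{-y})\Big].$$
Now $y-1+e^{-y}\le y^2/(1+y)$. The maximum of $y^2e^{-y}/(1+y)$, attained at $y=\sqrt2$, is less than $0.21$. Since $2\sqrt{2e}<4.7$, the last bracket is positive. ∎

The next lemma is the main step. Its proof uses two devices from other fields: preservation of submodularity under minimization (Topkis, 1978), and the passage from local to global constraints under a single crossing condition (see Rochet, 1987).

**Lemma 3** *Let $0\le\eta<1/2$ and $0<\epsilon<1/2$. If $L_\epsilon(sz)\ge U_\eta(z)$ for all $z>0$, then $se^{A(\eta)}\ge b(\epsilon)$.*

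**Proof:** The hypothesis persists when $\eta$ increases, so by continuity of $A$ we may assume $\eta>0$. Define
$$f(\alpha,\eta)=\log U_\eta^{-1}(\alpha),\qquad l(\alpha,\epsilon)=-\log L_\epsilon^{-1}(\alpha),$$
$$c(\eta,\epsilon)=\min_{\epsilon^k<\alpha<(1-\eta)^k}\,[f(\alpha,\eta)+l(\alpha,\epsilon)].$$
The minimum exists because the sum tends to infinity at both ends. The hypothesis is equivalent to $\log s\ge-c(\eta,\epsilon)$. Also $c(t,t)=\log s_t$, with unique minimizer $\alpha_t$. We must therefore prove that
$$c(\eta,\epsilon)-c(\epsilon,\epsilon)\le A(\eta)-A(\epsilon).\tag{6}$$

By implicit differentiation and Lemma 2, $\partial_\eta f$ increases in $\alpha$ and $\partial_\epsilon l$ decreases in $\alpha$. We claim that, for $\eta\le\eta'$ and $\epsilon\le\epsilon'$,
$$c(\eta',\epsilon)+c(\eta,\epsilon')\le c(\eta,\epsilon)+c(\eta',\epsilon').\tag{7}$$
Let $\alpha$ and $\alpha'$ attain the two minima on the right. On the left, use $\min(\alpha,\alpha')$ in the first term and $\max(\alpha,\alpha')$ in the second. Both lie in the required intervals. If $\alpha\le\alpha'$, the terms in $l$ cancel, and (7) follows from
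$$f(\alpha,\eta')-f(\alpha,\eta)\le f(\alpha',\eta')-f(\alpha',\eta).$$
If $\alpha>\alpha'$, the terms in $f$ cancel, and it follows from
$$l(\alpha,\epsilon')-l(\alpha,\epsilon)\le l(\alpha',\epsilon')-l(\alpha',\epsilon).$$

Now let $t,t'$ be consecutive points of a fine partition running from $\epsilon$ to $\eta$, in either direction. Since $t$ lies between $\epsilon$ and $t'$, (7) gives
$$c(t',\epsilon)-c(t,\epsilon)\le c(t',t)-c(t,t)\le f(\alpha_t,t')-f(\alpha_t,t).$$
By (2) and Lemma 1(a), the last difference is $A'(t)(t'-t)+o(|t'-t|)$, uniformly in $t$. Summing and refining the partition proves (6). ∎

**Lemma 4** *$J$ is positive and weakly continuous at every $F$ with $F(0)<2^{-k}$.*

**Proof:** Feasible pairs exist: take $\eta>0$ and $s$ large. Let $F_j\to F$ weakly, let $(\eta,s)$ be feasible for $F$, and take $\eta'>\eta$ and $s'>s$. On $z>\zeta(\eta')>0$, both $F(sz)-U_{\eta'}(z)$ and $s'z-sz$ are bounded away from zero. By convergence in the Lévy metric, $(\eta',s')$ is feasible for $F_j$ when $j$ is large. Hence $\limsup J(F_j)\le J(F)$.

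Conversely, along a subsequence take feasible pairs $(\eta_j,s_j)$ for $F_j$ whose values tend to $\liminf J(F_j)$. We may assume $\eta_j\to\eta\le1/2$ and $s_j\to s\ge0$. For $z>\lim\zeta(\eta_j)$,
$$F(sz)\ge\limsup F_j(s_jz)\ge(1-\eta)^kG(z).$$
If $s=0$, this contradicts $F(0)<2^{-k}$. So $s>0$, and then $\eta<1/2$ by Lemma 1(b). Thus $(\eta,s)$ is feasible for $F$, and $J(F)\le\liminf J(F_j)$. Taking $F_j=F$ shows that $J(F)>0$. ∎

**Proof of Theorem 1:** (a) Monotonicity and equivariance are clear from (3). So are $J(G)\le1$ and $J^+(\epsilon)\le e^{A(\epsilon)}$. We show that $J(L_\epsilon)\ge b(\epsilon)$.

Lemma 3 with $(\eta,s)=(0,1)$ gives $b(\epsilon)\le1$. Suppose that $(\eta,s)$ is feasible for $L_\epsilon$ and $se^{A(\eta)}<b(\epsilon)$. Write $\gamma=\gamma(\eta)$, so that $s\le(1-\eta)^ke^{-\gamma}$. By Lemma 3, $L_\epsilon(sz)<U_\eta(z)$ for some $0<z\le\zeta(\eta)$. Hence $\gamma>0$ and $\epsilon^k\le G(\zeta(\eta))\le\gamma^3/100$, so $\epsilon\le\gamma/10$.

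Use feasibility at $z=\gamma$, together with
$$L_\epsilon(x)\le\epsilon^k+(1+\epsilon)g(0)x,\qquad G(\gamma)\ge g(0)\gamma(1-\gamma^2/6).\tag{8}$$
Dividing by $(1-\eta)^kg(0)\gamma\ge\gamma/6$, we obtain
$$1-\gamma^2/6\le0.06\gamma^2+(1+\gamma/10)e^{-\gamma}\le0.06\gamma^2+1-\gamma/2 .$$
This is false for $0<\gamma\le1$.

Thus $J(G)\ge J(L_\epsilon)\ge b(\epsilon)$, and letting $\epsilon\to0$ gives $J(G)=1$. Also $J^+(\epsilon)/J^-(\epsilon)\le s_\epsilon$, and Proposition 1 completes the proof.

(b) For a unit vector $v\in\mathbb R^{p+1}$, define $F_H^v$ like $F_{H,\theta}$, with $v'(y,\mathbf x)$ in place of the residual. It is jointly weakly continuous in $(H,v)$. As in (1), $F_H^v\le L_\epsilon$, so $F_H^v(0)\le\epsilon^k$ and $J(F_H^v)\ge b(\epsilon)$.

By compactness of the sphere, $\sup_vF_{H_n}^v(0)<2^{-k}$ for large $n$. By Lemma 4, $J(F_{H_n}^v)$ is then continuous in $v$ and converges uniformly to $J(F_H^v)$. Since $J(F_{H_n,\theta})=\sigma_\theta J(F_{H_n}^v)$ for $v=(1,-\theta)/\sigma_\theta$, the objective functions are continuous, converge locally uniformly, and eventually exceed $\sigma_\theta b(\epsilon)/2$. The claims follow. ∎

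**Proof of Proposition 2:** Put $\delta=1-2\epsilon=(1-\epsilon)^k-\epsilon^k$ and $\ell=(2\log(1/\delta))^{1/2}$. Write $\alpha=\epsilon^k+x\delta$ with $0<x<1$. As $\delta\to0$, $L_\epsilon^{-1}(\alpha)\sim x\delta/L_{1/2}'(0)$ uniformly in $x$. Also $U_\epsilon^{-1}(\alpha)\ge U_\epsilon^{-1}(\epsilon^k)\sim\ell$, and $U_\epsilon^{-1}(\alpha)\sim\ell$ for fixed $x$. Therefore
$$s_\epsilon=\min_\alpha U_\epsilon^{-1}(\alpha)/L_\epsilon^{-1}(\alpha)\sim\ell L_{1/2}'(0)/\delta .$$
For $\alpha=2^{-k}$ we have $x\to1/2$, so $Q^+/Q^-\sim2s_\epsilon$. ∎

**Proof of Theorem 2:** Sufficiency follows from Proposition 1. Suppose $B_S=B^*$, so that $S^+(\epsilon)=s_\epsilon S^-(\epsilon)$, and put $\Lambda=\log S^+$. Since $L_\epsilon(e^{-c(\eta,\epsilon)}\,\cdot)\ge U_\eta$, we have $S^+(\eta)\ge e^{c(\eta,\epsilon)}S^-(\epsilon)$.

Let $(\eta,\epsilon)\to(t,t)$ and let $\alpha$ attain $c(\eta,\epsilon)$. Then $\alpha\to\alpha_t$, by uniqueness of the latter. Hence
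$$\Lambda(\eta)-\Lambda(\epsilon)\ge c(\eta,\epsilon)-c(\epsilon,\epsilon)\ge f(\alpha,\eta)-f(\alpha,\epsilon)=[A'(t)+o(1)](\eta-\epsilon).$$
Interchanging $\eta$ and $\epsilon$ shows that $\Lambda'=A'$. Finally, $S^-\le1\le S^+$ and $s_\epsilon\to1$ give $\Lambda(0+)=0$. ∎

In the proofs of Corollary 1 and Theorem 3, $k=2$. Let $J_0\ge J$ be defined by (3) with $\zeta\equiv0$. Put $\Gamma(\tau)=C(1-e^{-\tau/2})$ for $0\le\tau<\log4$, and $\Gamma(\tau)=\infty$ for $\tau\ge\log 4$. This function is increasing. By Lemma 1(c), it is of exact order $\tau^{5/3}$ at zero, and $\Gamma'(0+)=0$. Let
$$\omega(u)=\min(u^2,1),\qquad K_\lambda(u)=\lambda-\log\frac{G(ue^\lambda)}{G(u)}.$$
Since $\partial_\lambda K_\lambda(u)=1-1/R(ue^\lambda)$, there are constants $c_1,c_2>0$ such that
$$c_1\omega(u)\le\partial_\lambda K_\lambda(u)\le c_2\omega(u),\qquad|\lambda|\le2.\tag{9}$$

**Lemma 5** *Suppose $F>0$ on $(0,\infty)$. Put $\rho=\log(F/G)$ and $M(\lambda)=-\inf_{u>0}[\rho(u)+K_\lambda(u)]$. Then $\lambda+M(\lambda)$ is nonnegative and nondecreasing, and*
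$$\log J_0(F)=\inf_\lambda\Psi(\lambda),\qquad\Psi(\lambda)=M(\lambda)+\Gamma(\lambda+M(\lambda)).$$

**Proof:** We have $\lambda+M(\lambda)=\sup_u\log[G(ue^\lambda)/F(u)]$, which gives the first two claims. With $s=e^{-\lambda}$ and $\tau=-2\log(1-\eta)$, the constraint defining $J_0$ is $\tau\ge\lambda+M(\lambda)$. The logarithm of the objective is $-\lambda+\tau+\Gamma(\tau)$, which increases in $\tau$. ∎

We shall use the function
$$q(r,u)=\frac{\Phi(r+\sqrt2u)-\Phi(r-\sqrt2u)}{G(u)},\qquad q(r,0)=\sqrt2e^{-r^2/2}.$$
The quotient $[q(r,u)-q(r,0)]/\omega(u)$ and each of its derivatives in $r$ are bounded in $(r,u)$. This follows from Taylor's formula for $u\le1$, and is immediate for $u>1$.

**Proof of Corollary 1:** If $F(s\,\cdot)\ge U_\eta$, Theorem 2 gives $S(F)\le se^{A(\eta)}$. Hence $S\le J_0$. Put $d=2\int q(r,0)h(r)\,d\Phi(r)$. Uniformly in $u$,
$$\frac{F_t(u)}{G(u)}=1+2t\int q(r,u)h(r)\,d\Phi(r)+O(t^2)=1+td+O(t)\omega(u)+O(t^2).$$
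In Lemma 5, take $\lambda$ to be a large fixed multiple of $|t|$. By (9), $M(\lambda)\le-td+O(t^2)$, so $\log S(F_t)\le-td+O(|t|^{5/3})$. This holds for both signs of $t$, and therefore the derivative is $-d$. ∎

For a sample from $H_0$, write $\hat F_\theta(u)=F_{H_n,\theta}(\sigma_\theta u)$. Hoeffding's decomposition gives
$$\frac{\hat F_\theta(u)}{G(u)}=1+X(\theta,u)+Y(\theta,u),$$
$$X(\theta,u)=\frac{2(n-1)}{n^2}\sum_i\big[q(r_i(\theta)/\sigma_\theta,u)-1\big],\qquad Y(\theta,u)=\frac{1-G(u)+D(\theta,u)}{nG(u)}.$$
Here $D$ is $n^{-1}$ times the sum, over $i\ne j$, of the degenerate part of the kernel $I\{|r_i-r_j|\le\sqrt2\sigma_\theta u\}$. Let
$$W_n=\nabla_\theta X(0,0)=\frac{2\sqrt2(n-1)}{n^2}\sum_iu_ie^{-u_i^2/2}\mathbf x_i,\qquad h_n=n^{-0.18}.$$
From here on, stochastic orders are uniform in $\theta$, $u$ and $\lambda$ over the stated ranges, and inequalities hold with probability tending to one.

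**Lemma 6** *(a) $X(\theta,0)=O_P(n^{-1/2})$ and $X(\theta,u)-X(\theta,0)=O_P(n^{-1/2})\,\omega(u)$.*

*(b) For $\|\theta\|\le1$, $X(\theta,u)-X(0,u)=\theta'W_n+O_P(n^{-1/2})\,(\|\theta\|\omega(u)+\|\theta\|^2)$.*

*(c) $Y(\theta,u)=(1+o_P(1))/(ng(0)u)$ for $u\le n^{-0.1}$, and $Y(\theta,u)=O_P(n^{-0.9})$ otherwise.*

*(d) For $\|\theta\|\le n^{-0.4}$ and $u\ge h_n$, $Y(\theta,u)-Y(0,u)=o_P(1/n)$.*

**Proof:** Consider the functions $\psi(v'w)\pi(w)$ of $w=(y,\mathbf x)$, where $v$ is a unit vector, $\pi$ is a monomial of degree at most two, and $\psi$ has supremum norm and Lipschitz constant at most one. Truncating at $\|w\|$ of order $(\log(1/\delta))^{1/2}$ shows that their $L_2(H_0)$ bracketing entropy is $O(\delta^{-1}\log(1/\delta))$. They thus form a Donsker class (van der Vaart and Wellner, 1996, Section 2.5.2).

The summands of $X$ are centered for all $\theta$ and $u$. Hence $X(\theta,0)$ and $[X(\theta,u)-X(\theta,0)]/\omega(u)$ are $O_P(n^{-1/2})$, and so are their first two derivatives in $\theta$ on $\|\theta\|\le1$. This proves (a) and (b).

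For $D$ we use the following consequence of the tail inequality of Major (2006). Take classes of uniformly bounded degenerate kernels $\phi$ of order two, whose $L_2$ covering numbers obey a fixed polynomial bound under all probability measures. If $E\phi^2\le\nu_n^2\le1$ and $n\nu_n^2/\log(2/\nu_n)\to\infty$, then
$$\sup_\phi\Big|n^{-1}\sum_{i\ne j}\phi(w_i,w_j)\Big|=O_P\big(\nu_n\log(2/\nu_n)\big).$$
Our indicators form a Vapnik–Chervonenkis class, so the covering condition holds for their degenerate parts and for differences of these.

Taking $\nu_n=1$ gives $D=O_P(1)$. For $u\le n^{-0.1}$ we may take $\nu_n^2=n^{-0.1}$, so $D=o_P(1)$. This proves (c).

Two centered slabs of equal width, whose normals form an angle $\beta$, have a symmetric difference of standard normal measure $O(\beta)$, uniformly in the width. For the differences in (d) we may thus take $\nu_n^2$ of order $n^{-0.4}$. This gives $Y(\theta,u)-Y(0,u)=O_P(n^{-1.02}\log n)$. ∎

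**Proof of Theorem 3:** Let $\rho_\theta$, $M_\theta$ and $\Psi_\theta$ be the functions of Lemma 5 for $\hat F_\theta$.

*Step 1: an upper bound.* By Lemma 6(a) and (c), $\rho_\theta(u)\ge X(\theta,u)-O_P(n^{-0.9})$. By (9), there is $\lambda_0=O_P(n^{-1/2})$ such that $K_{\lambda_0}(u)\ge|X(\theta,u)-X(\theta,0)|$ for all $\theta$ and $u$. Then $M_\theta(\lambda_0)\le-X(\theta,0)+O_P(n^{-0.9})$, and
$$\log J_0(\hat F_\theta)\le-X(\theta,0)+O_P(n^{-5/6}).\tag{10}$$

*Step 2: the cutoff has no effect.* Let $(\eta,s)$ be feasible for $\hat F_\theta$, with value at most $(1+n^{-1/2})J_0(\hat F_\theta)$, and put $\gamma=\gamma(\eta)$. By (10), $s\le(1+O_P(n^{-1/2}))(1-\eta)^2e^{-\gamma}$. Moreover, since $D=O_P(1)$,
$$\hat F_\theta(u)\le(1+O_P(n^{-1/2}))g(0)u+O_P(1/n).$$
If $\gamma\ge n^{-1/3}$, feasibility at $z=\gamma$ and (8) give $1-\gamma^2/6\le e^{-\gamma}+O_P(n^{-1/2})$. This is impossible, because $1-\gamma^2/6-e^{-\gamma}\ge\gamma/3$.

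So $\zeta(\eta)<1/n\le\hat F_\theta(0)$, and the constraints for $z\le\zeta(\eta)$ hold automatically. Hence $J(\hat F_\theta)=J_0(\hat F_\theta)$ for all $\theta$.

*Step 3: localization.* Put $\lambda_n=n^{-0.48}$. Evaluating at $u=h_n$ gives
$$M_\theta(\lambda)\ge-X(\theta,0)-O_P(n^{-0.82})-c_2|\lambda|n^{-0.36},\qquad|\lambda|\le2.\tag{11}$$
We claim that $\Psi_\theta(\lambda)$ exceeds the bound (10) whenever $|\lambda|\ge\lambda_n$.

- If $\lambda\le-\lambda_n$, then $\Psi_\theta(\lambda)\ge M_\theta(\lambda)\ge\lambda_n$.
- If $\lambda\ge2$, then $\lambda+M_\theta(\lambda)\ge2+M_\theta(2)>\log4$, so $\Psi_\theta(\lambda)=\infty$.
- If $\lambda_n\le\lambda\le2$, then $\lambda+M_\theta(\lambda)\ge\lambda/2$. The term $\Gamma$ is then at least a constant times $\lambda^{5/3}\ge\max(n^{-0.8},\lambda n^{-0.32})$, which dominates the error terms in (10) and (11).

So the infimum of $\Psi_\theta$ may be restricted to $|\lambda|\le\lambda_n$.

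Next let $|\lambda|\le2\lambda_n$ and $u\le h_n$. By Lemma 6(c), $Y(\theta,u)$ exceeds $Y(\theta,2h_n)$ by at least a constant times $n^{-0.82}$. On $(0,2h_n]$, both $X$ and $K_\lambda$ vary by $O_P(n^{-0.84})$. Thus $\rho_\theta+K_\lambda$ is larger at $u$ than at $2h_n$, and the infimum defining $M_\theta(\lambda)$ may be restricted to $u\ge h_n$.

From (10) and (11) we also obtain
$$\log J(F_{H_n,\theta})=\log\sigma_\theta-X(\theta,0)+O_P(n^{-0.82}).$$
Comparing $\hat\theta_n$ with $0$ shows first that $\hat\theta_n=o_P(1)$. Lemma 6(b) then gives $\hat\theta_n=O_P(n^{-0.41})$.

*Step 4: quadratic expansion.* Let $\|\theta\|\le n^{-0.4}$ and $\xi=\|\theta\|^2+1/n$. Note that $\theta'W_n=O_P(\xi)$. On $u\ge h_n$ we have $X+Y=O_P(n^{-1/2})$, so Lemma 6(b) and (d) give
$$|\rho_\theta(u)-\rho_0(u)-\theta'W_n|\le\beta\,\omega(u)+\delta,\qquad\beta=O_P(\xi),\quad\delta=o_P(\xi),$$
with $\beta$ and $\delta$ independent of $u$. Given $|\lambda|\le\lambda_n$, set $\lambda'=\lambda+\beta/c_1$, so that $|\lambda'|\le2\lambda_n$. By (9) and Step 3,
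$$M_\theta(\lambda')\le M_0(\lambda)-\theta'W_n+\delta .$$
Consequently $\lambda'+M_\theta(\lambda')$ exceeds $\lambda+M_0(\lambda)=o_P(1)$ by at most $O_P(\xi)$. Since $\Gamma$ increases and $\Gamma'(0+)=0$,
$$\Psi_\theta(\lambda')\le\Psi_0(\lambda)-\theta'W_n+o_P(\xi).$$
Take the infimum over $\lambda$, and repeat the argument with $\theta$ and $0$ interchanged. This yields
$$\log J(F_{H_n,\theta})-\log J(F_{H_n,0})=\tfrac12\|\theta\|^2-\theta'W_n+o_P(\|\theta\|^2+1/n).$$
Comparing $\hat\theta_n$ with $0$ gives $\hat\theta_n=O_P(n^{-1/2})$. Comparing it with $W_n$ gives $\|\hat\theta_n-W_n\|^2=o_P(1/n)$. Finally, $8E(u_1^2e^{-u_1^2})=8/(3\sqrt3)$. ∎

**Proof of Theorem 4:** Define $J_1\ge J$ by restricting (3) to $\eta\ge\epsilon_0$. The proof of Lemma 4 applies to $J_1$ unchanged. If $(\eta,s)$ is feasible for $G$, the constraint at $z=\gamma=\gamma(\eta)$ and (8) give $se^{A(\eta)}\ge e^{\gamma}(1-\gamma^2/6)$. The right side increases strictly on $[0,1]$, so $J_1(G)>1$. Choose $1<c_0<J_1(G)$ and put
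$$S(F)=\operatorname{median}\Big\{J(F),\ c_0\Big(\int u^2\,dF(u)\Big)^{1/2},\ J_1(F)\Big\}.$$
This is a monotone scale with $J\le S\le J_1$. For $\epsilon\ge\epsilon_0$, it follows that $S^-(\epsilon)\ge b(\epsilon)$ and $S^+(\epsilon)\le e^{A(\epsilon)}$, so $B_S(\epsilon)=B^*(\epsilon)$. For $\epsilon<\epsilon_0$, use $V_\epsilon\subset V_{\epsilon_0}$. This proves (a).

Under $H_0$, the three entries evaluated at $F_{H_n}^v$ converge almost surely to $1$, $c_0$ and $J_1(G)$, uniformly in the unit vector $v$. So the median is eventually the middle entry, for all $\theta$ at once. Its square is proportional to the mean squared residual if $k=1$, and to the sample variance of the residuals if $k=2$. This proves (b). ∎
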